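# Performance Guarantees for Network Revenue Management with Route Shortlists

Claude

*Autonomous unpublished manuscript*

We study how many routes a provider of flexible products needs to keep open for each customer. A flexible product can be served through any one of several combinations of resources, called routes. We require the provider to give each customer a shortlist of at most $k$ routes at the time of purchase, and to serve her on one of them with probability one. Customers choose independently under a substitutable choice model. The benchmark is the optimal policy that keeps all routes open until the end of the selling horizon. Let $L$ be the maximum number of resources in a route, $\Phi$ be the ratio of the highest fare to the lowest, and $\alpha$ be the ratio of the value of all potential demand to the optimal expected revenue. We show that there are shortlists, fixed before any customer arrives, that lose at most a $\sqrt{\Phi/k^{1/L}}$ fraction of the benchmark, up to logarithmic factors in $k$ and $\alpha$. For each fixed $L\ge2$ and all $1\le\Phi\le k^{1/L}$, we give instances with $\alpha\le 2$ on which this loss is unavoidable up to a factor of $k^{o(1)}$, even if the shortlists depend on past sales. Thus, for fixed $L\ge 2$, a fixed bound on $\Phi$ and a fixed bound of at least two on $\alpha$, shortlists of size $\epsilon^{-2L+o(1)}$ are necessary and sufficient to guarantee a $1-\epsilon$ fraction of the benchmark. Our construction establishes existence and does not run in polynomial time.

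## 1. Introduction

A provider that sells a flexible product keeps the right to decide later how to serve the customer. An airline may choose the itinerary, and a cleaning company may choose the crew and the hours. This right lets the provider adapt to demand that has not yet arrived, but it leaves the customer to plan around a possibly long list of outcomes. Zhu and Topaloglu (2022) address this tension by varying *when* the customers learn their routes. In their model, a customer either knows her route or knows only that it is one of the routes of her product.

We ask *how much* the provider can tell the customer right away. After each sale, the provider names at most $k$ routes and promises that one of them will be used. The case $k=1$ is immediate assignment, and a large enough $k$ gives fully delayed assignment. We would like to know how large $k$ has to be before the promise costs almost nothing.

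The number of routes of a product can grow like the $L$-th power of the number of resources, and a single late sale can force all earlier customers to change routes. Also, every promise has to be kept, so shortlists that work for most customers are not enough.

**Contributions.** Let $\mathsf{OPT}$ and $\mathsf{OPT}_k$ be the optimal total expected revenues without and with shortlists. Under the choice model of Zhu and Topaloglu (2022), with $L$, $\Phi$ and $\alpha$ as defined in Section 2, we show that

$$1-\frac{\mathsf{OPT}_k}{\mathsf{OPT}}\;\le\;14\Big(1+\frac{\ln k}{L}\Big)^2\sqrt{\frac{\Phi\,\ln(\alpha k)}{k^{1/L}}}\qquad\text{for all }k\ge2.$$

The size of the instance enters only through $\ln\alpha$, and $\alpha$ never exceeds the number of products times the number of time periods. The shortlist of a customer depends only on her product and her time of purchase, so all shortlists can be published in advance.

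Our approach has two steps. First, we show that the routes of a small sample of the customers determine shortlists that are feasible for everyone else. Choosing this sample requires knowing all sales. Second, we remove the need for this knowledge by drawing the sample at the start and steering the sales to agree with it. The sample carries little information, so the steering turns away few customers. We never compare with a linear program, whose value can exceed $\mathsf{OPT}$ by a factor of order $L$.

We also show that the rate $\sqrt{\Phi/k^{1/L}}$ is correct up to a subpolynomial factor for each fixed $L\ge2$ and all $1\le\Phi\le k^{1/L}$. The lower bound holds with $\alpha\le2$ and without substitution between products.

**Related Literature.** Gallego and Phillips (2004) and Gallego et al. (2004) study revenue management with flexible products. Fay and Xie (2015) and Koch et al. (2017) examine the timing of the assignments. Building on Ma et al. (2020), Zhu and Topaloglu (2022) obtain a $1/(1+L)$ fraction of a linear programming bound under any assignment schedule, which implies $\mathsf{OPT}_1\ge\mathsf{OPT}/(1+L)$. Ma et al. (2024) show that this fraction of the bound cannot be improved when $L$ is a prime power. Work on process flexibility, such as Jordan and Graves (1995) and Chen et al. (2015), seeks sparse designs when each unit of demand uses one resource.

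The closest work is Ahmadian et al. (2026a, 2026b). Independent requests each keep $k$ edges of a bipartite graph, and a maximum matching is computed at the end. Their second paper bounds the loss by $\sqrt{3/k}$ and shows that this rate is nearly tight for lists that ignore the other requests. Their guarantee covers our problem when $L=1$, fares are equal and customers do not substitute, because selling whenever possible then yields a maximum matching. In that case it is stronger than ours, as it has no logarithmic factors. Their proof uses alternating paths and the integrality of bipartite matching, neither of which is available for $L\ge2$. Blum et al. (2015) and Behnezhad (2026) study a related sparsification problem in which edges are realized independently and the solution is chosen in hindsight. For $L\ge2$, we know of no earlier guarantee for shortlists that approaches the optimal revenue.

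We borrow several ideas.

- Lemma 3.1 adapts the probabilistic argument for set-pair inequalities in the style of Bollobás (1965). Dürr et al. (2016) similarly recover matchings from labels on the vertices.
- Lemma 3.2 uses a list version of the halving algorithm; see Littlestone (1988). Turning a leave-one-out predictor into a list compression scheme follows Brukhim et al. (2022) and Charikar and Pabbaraju (2023).
- Our policy uses the sequential coupling of Marton (1986) and the probability matching of Goyal et al. (2020).
- Our lower bound uses induced matchings built from spheres, in the tradition of Behrend (1946), Ruzsa and Szemerédi (1978) and Alon et al. (2012). Ahmadian et al. (2026b) also let independent arrivals select a hidden induced matching.

**Organization.** Section 2 formulates the problem. Section 3 constructs the shortlists. Section 4 describes the policy and states its guarantee, which we prove in Section 5. Section 6 gives the lower bound, and Section 7 concludes.

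## 2. Problem Formulation

We use the model of Zhu and Topaloglu (2022). Each resource $i\in\mathcal L$ has an integer capacity $c_i\ge1$. Each product $j\in\mathcal J$ has a fare $f_j>0$ and a nonempty set of routes $\mathcal R_j$. A route is a set of at most $L$ resources and consumes one unit of each. All of these sets are finite.

One customer arrives at each time period $t=1,\dots,T$. When offered the assortment $S\subseteq\mathcal J$, she buys product $j$ with probability $\phi_{jt}(S)$, regardless of the past, and she buys nothing with the remaining probability. We have $\phi_{jt}(S)=0$ for $j\notin S$. We assume substitutability, meaning that $\phi_{jt}(S)\ge\phi_{jt}(S')$ whenever $j\in S\subseteq S'$. In particular, $\lambda_{jt}=\phi_{jt}(\{j\})$ is an upper bound on $\phi_{jt}(S)$ for every $S$. If $\phi_{jt}(S)=\lambda_{jt}$ for all $j\in S$, then we say that there is no substitution, and we view the customer as requesting product $j$ with probability $\lambda_{jt}$.

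A *booking* $b=(t,j)$ is a sale of product $j$ at time period $t$, and we write $\lambda_b=\lambda_{jt}$. A *booking set* has at most one booking for each time period. An *assignment* gives each booking $(t,j)$ in such a set a route in $\mathcal R_j$, and its *usage* is the vector of capacities that it consumes. An assignment is feasible if its usage is at most $\boldsymbol c=(c_i:i\in\mathcal L)$. A booking set is feasible if it has a feasible assignment.

A policy chooses each assortment as a possibly random function of the past, in such a way that the final booking set is feasible with probability one. Let $\mathsf{OPT}$ be the largest total expected revenue of a policy, and assume that $\mathsf{OPT}>0$. Since this problem is a finite dynamic program, a deterministic policy attains $\mathsf{OPT}$.

A *$k$-shortlist policy* also names at most $k$ routes immediately after each sale. With probability one, there must be a feasible assignment that gives every booking a route on its shortlist. Let $\mathsf{OPT}_k$ be the largest total expected revenue of such a policy. Shortlists may depend on the past. If they are given by a fixed function of the booking, then we call this function a *calendar*.

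Letting $f_{\max}$ and $f_{\min}$ be the highest and lowest fares, we define the fare ratio and the demand ratio as

$$\Phi=\frac{f_{\max}}{f_{\min}},\qquad\qquad\alpha=\frac{1}{\mathsf{OPT}}\sum_{t=1}^T\sum_{j\in\mathcal J}f_j\,\lambda_{jt}.\tag{1}$$

Without substitution, $\alpha$ is the expected value of all requests divided by the optimal revenue, so it acts as a load factor. With substitution, it also reflects how many products a customer would be willing to buy. We always have $1\le\alpha\le T|\mathcal J|$, where the upper bound holds because offering only product $j$, and only at time period $t$, earns $f_j\lambda_{jt}$.

## 3. Construction of the Shortlists

In this section, we associate a calendar with each feasible booking set. Fix an integer $s\ge1$ that satisfies

$$(s+1)^2\,e^{(s+2)L}\le k,\tag{2}$$

and set $\rho=e^{-s}$, $r=(s+1)^2$ and $\kappa=\lfloor e^{(s+2)L}\rfloor$. If $k$ is too small for such an $s$ to exist, then our guarantee will hold trivially.

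Fix an order on the routes. We compare two assignments of the same booking set lexicographically, by their routes for the earliest booking on which they differ. For a feasible booking set $B$, let $\sigma_B$ be its first feasible assignment. For a set of bookings $D$ and a real number $n$, define

$$\mathcal H_n(D)=\big\{\sigma_B|_D\;:\;B\supseteq D\text{ is feasible and }|B|\le n\big\}.$$

This set collects the ways in which the bookings in $D$ can end up being routed as the other bookings vary. In the next lemma, we bound its size without reference to the number of routes.

**Lemma 3.1 (Number of Routings)** *If $|D|=d$ and $1\le d<n$, then $|\mathcal H_n(D)|\le(en/d)^{Ld}$.*

*Proof:* Set $\delta=d/n$. Draw independent binomial random variables $w_i$ with parameters $(c_i,\delta)$. Let $\tau(\boldsymbol w)$ be the first assignment of $D$ with usage at most $\boldsymbol w$, if there is one.

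Take a feasible $B\supseteq D$ with $|B|\le n$. Let $\boldsymbol u$ and $\boldsymbol v$ be the usages of $\sigma_B$ on $D$ and on $B\setminus D$. We claim that $\boldsymbol u\le\boldsymbol w\le\boldsymbol c-\boldsymbol v$ implies $\tau(\boldsymbol w)=\sigma_B|_D$. Indeed, $\sigma_B|_D$ has usage at most $\boldsymbol w$. If an earlier assignment of $D$ did too, then substituting it into $\sigma_B$ would give an earlier assignment of $B$ with usage at most $\boldsymbol w+\boldsymbol v\le\boldsymbol c$, contradicting the definition of $\sigma_B$.

Since $u_i+v_i\le c_i$, we have $u_i\le w_i\le c_i-v_i$ whenever the first $u_i$ trials for $w_i$ succeed and the last $v_i$ fail. The entries of $\boldsymbol u$ and $\boldsymbol v$ add up to at most $Ld$ and $L(n-d)$, so

$$\mathbb P\{\tau(\boldsymbol w)=\sigma_B|_D\}\;\ge\;\delta^{Ld}(1-\delta)^{L(n-d)}\;\overset{(a)}{\ge}\;(\delta/e)^{Ld},$$

where $(a)$ uses $(1+\frac d{n-d})^{n-d}\le e^d$. These events are disjoint for distinct members of $\mathcal H_n(D)$, which gives the result. ■

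We use this bound to predict the route of one booking from a sample of others. Consider a booking set $D$, an assignment $\tau$ whose domain includes $D$, and a booking $b\notin D$. Set $n=(|D|+1)/\rho$. Each member of $\mathcal H_n(D\cup\{b\})$ that agrees with $\tau$ on the bookings of $D$ earlier than $b$ casts a vote for the route that it gives to $b$. Let $\mathsf{Top}(b\,|\,D,\tau)$ consist of the $\kappa$ routes with the most votes, where we break ties by the fixed order and omit routes without votes.

**Lemma 3.2 (Prediction from a Sample)** *Let $B$ be feasible, $m=\lfloor\rho|B|\rfloor$ and $E\subseteq B$ with $|E|>m$. There is a set $D\subseteq E$ with $|D|=m$ such that at most $\frac{s+1}{s+2}|E|$ bookings $b\in E\setminus D$ satisfy $\sigma_B(b)\notin\mathsf{Top}(b\,|\,D,\sigma_B)$.*

*Proof:* Set $n=(m+1)/\rho>|B|$ and take any $D'\subseteq E$ with $|D'|=m+1$. The set $\mathcal H_n(D')$ contains $\sigma_B|_{D'}$ and has at most $e^{(s+1)L(m+1)}$ members by Lemma 3.1. Scan the bookings of $D'$ in order of time, each time discarding the members that disagree with $\sigma_B$ on the current booking. When we reach $b$, the remaining members are exactly the voters for $\mathsf{Top}(b\,|\,D'\setminus\{b\},\sigma_B)$.

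Call $b$ a miss if this list omits $\sigma_B(b)$. At a miss, $\kappa$ other routes have at least as many votes as $\sigma_B(b)$, so the number of members falls by a factor of at least $\kappa+1>e^{(s+2)L}$. We never discard $\sigma_B|_{D'}$, so there are at most $\frac{s+1}{s+2}(m+1)$ misses.

Thus, if we choose $D'$ uniformly and then $b\in D'$ uniformly, the probability of a miss is at most $\frac{s+1}{s+2}$. This experiment is the same as choosing a uniform $m$-element set $D\subseteq E$ and then a uniform $b\in E\setminus D$. Some $D$ does at least as well as the average. ■

We apply the lemma repeatedly. Given a feasible $B$, set $m=\lfloor\rho|B|\rfloor$ and $E_0=B$. For $\ell=1,\dots,r$, we take one of two steps.

- If $|E_{\ell-1}|>m$, then let $D_\ell$ be a set given by Lemma 3.2 for $E=E_{\ell-1}$, selected by a fixed rule. Let $E_\ell$ consist of the bookings $b\in E_{\ell-1}\setminus D_\ell$ with $\sigma_B(b)\notin\mathsf{Top}(b\,|\,D_\ell,\sigma_B)$.
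- If $|E_{\ell-1}|\le m$, then set $D_\ell=E_{\ell-1}$ and $E_\ell=\varnothing$.

The sets $D_1,\dots,D_r$ are disjoint. Letting $U$ be their union and $\tau=\sigma_B|_U$, we call $z=(D_1,\dots,D_r,\tau)$ the *key* of $B$. We call the members of $U=U(z)$ the *pinned* bookings. The key defines the calendar

$$\mathcal C_z(b)=\bigcup_{\ell=1}^r\mathsf{Top}(b\,|\,D_\ell,\tau)\quad\text{for }b\notin U,\qquad\mathcal C_z(b)=\varnothing\quad\text{for }b\in U.\tag{3}$$

This calendar depends on $B$ only through $z$. By (2), each of its shortlists has at most $r\kappa\le k$ routes.

**Proposition 3.3 (Compression)** *If $z$ is the key of a feasible booking set $B$, then $|U(z)|\le r\rho|B|$ and $\sigma_B(b)\in\mathcal C_z(b)$ for all $b\in B\setminus U(z)$. Furthermore, for each set $U$, at most $k^{|U|}$ keys have $U$ as their set of pinned bookings.*

*Proof:* The first claim holds because $|D_\ell|\le m$ for all $\ell$.

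For the second claim, it is enough to show that $E_r=\varnothing$. If $|E_{r-1}|>m$, then all earlier steps were of the first kind. Since $r-1=s(s+2)$, we would get $|E_{r-1}|\le(1-\frac1{s+2})^{s(s+2)}|B|\le\rho|B|$, and hence $|E_{r-1}|\le m$. So the last step is of the second kind.

For the third claim, only one key has $U=\varnothing$. If $|U|=u\ge1$, then there are at most $r^u$ choices for $(D_1,\dots,D_r)$. Any $B$ with such a key is nonempty, so its first step is of the first kind and $m=|D_1|\le u$. Thus, $|B|<(m+1)/\rho\le2u/\rho$, which gives $\tau\in\mathcal H_{2u/\rho}(U)$. By Lemma 3.1, there are at most $(2e/\rho)^{Lu}\le e^{(s+2)Lu}$ choices for $\tau$. The claim follows from (2). ■

## 4. Shortlist Policy

Our policy needs to lower the purchase probabilities of an assortment by prescribed amounts. The next lemma, which is known from Goyal et al. (2020), allows us to do so.

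**Lemma 4.1 (Probability Matching)** *If $0\le g_j\le\phi_{jt}(S)$ for all $j\in\mathcal J$, then there is a random assortment under which the customer at time period $t$ buys each product $j$ with probability $g_j$.*

*Proof:* For any $\boldsymbol\mu\in\mathbb R^{\mathcal J}$, let $S^+=\{j\in S:\mu_j>0\}$. By substitutability, we have $\sum_j\mu_jg_j\le\sum_{j\in S^+}\mu_j\phi_{jt}(S)\le\sum_j\mu_j\phi_{jt}(S^+)$. Thus, no hyperplane strictly separates $\boldsymbol g$ from the purchase probability vectors of the assortments, so $\boldsymbol g$ is in their convex hull. ■

Fix a deterministic optimal policy for the problem without shortlists. Let $X_t\in\mathcal J\cup\{0\}$ be its sale at time period $t$, where $0$ stands for no purchase. Let $B$ be the booking set of $X=(X_1,\dots,X_T)$, and let $Z$ be the key of $B$. For $j\in\mathcal J\cup\{0\}$, define

$$P_{jt}=\mathbb P\{X_t=j\,|\,X_1,\dots,X_{t-1}\},\qquad Q_{jt}=\mathbb P\{X_t=j\,|\,X_1,\dots,X_{t-1},Z\}.$$

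For $j\in\mathcal J$, the first quantity is the purchase probability under the assortment that the optimal policy offers, so $P_{jt}\le\lambda_{jt}$. Let $\mathcal T(Z)$ be the set of time periods that have no pinned booking.

Before the horizon starts, the shortlist policy draws a key $z$ from the distribution of $Z$ and adopts the calendar $\mathcal C_z$. It then maintains a simulated sales history $Y_1,Y_2,\dots$. At time period $t$, it takes three steps.

- Evaluate $P_{jt}$ and $Q_{jt}$ at the history $(Y_1,\dots,Y_{t-1})$ and the key $z$. Set $g_j=\min\{P_{jt},Q_{jt}\}$ if $j\in\mathcal J$ and $t\in\mathcal T(z)$. In all other cases, including $j=0$, set $g_j=0$.
- Use Lemma 4.1 to sell each product $j$ with probability $g_j$. If product $j$ is sold, then give the customer the shortlist $\mathcal C_z(t,j)$ and set $Y_t=j$.
- If nothing is sold, then set $Y_t=j$ with probability $(Q_{jt}-g_j)/(1-\sum_{j'}g_{j'})$ for each $j\in\mathcal J\cup\{0\}$.

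The last step may record a sale that did not take place. Such a sale earns nothing, but it keeps the simulated history consistent with the key. In the next theorem, we give the guarantee that follows from this policy.

**Theorem 4.2 (Performance Guarantee)** *For every instance and every integer $k\ge2$, there is a $k$-shortlist policy that uses a fixed calendar and has total expected revenue at least*

$$\left(1-14\Big(1+\frac{\ln k}{L}\Big)^2\sqrt{\frac{\Phi\,\ln(\alpha k)}{k^{1/L}}}\;\right)\mathsf{OPT}.$$

We prove the theorem in the next section in three parts. First, the simulated history always has the key that we drew, so all promises can be kept. Second, there are few keys, so knowing the key changes the distribution of the sales only a little, as measured by relative entropy. Third, a small relative entropy implies a small loss in revenue.

## 5. Performance Guarantee

We start by checking that the policy keeps its promises.

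**Lemma 5.1 (Feasibility)** *Given that the policy draws the key $z$, the history $Y$ has the distribution of $X$ conditional on $Z=z$. With probability one, all actual bookings can be served on their shortlists.*

*Proof:* Given the past, we have $Y_t=j$ with probability $g_j+(Q_{jt}-g_j)=Q_{jt}$, so the first claim follows by induction over the time periods. Thus, with probability one, the booking set $B'$ of $Y$ is feasible and has key $z$. Every actual booking lies in $B'\setminus U(z)$. By Proposition 3.3, the restriction of $\sigma_{B'}$ to the actual bookings respects their shortlists. ■

To measure the effect of knowing the key, we define

$$I=\mathbb E\Bigg\{\sum_{t\in\mathcal T(Z)}\;\sum_{j\in\mathcal J\cup\{0\}}Q_{jt}\ln\frac{Q_{jt}}{P_{jt}}\Bigg\},$$

where terms with $Q_{jt}=0$ are zero. Note that $Q_{jt}>0$ implies $P_{jt}>0$.

**Lemma 5.2 (Information in the Key)** *We have $I\le2r\rho\,\ln(\alpha k)\,\mathsf{OPT}/f_{\min}$.*

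*Proof:* Let $\nu(z)=\mathbb P\{Z=z\}$. Since $Z$ is a function of $X$, we have $\prod_{t=1}^T(Q_{X_t,t}/P_{X_t,t})=1/\nu(Z)$. If time period $t$ has a pinned booking $b$, then $Z$ determines $X_t$, so $Q_{X_t,t}=1$ and $P_{X_t,t}\le\lambda_b$. Therefore,

$$I=\mathbb E\Bigg\{\ln\prod_{t\in\mathcal T(Z)}\frac{Q_{X_t,t}}{P_{X_t,t}}\Bigg\}\le\mathbb E\Bigg\{\ln\frac{\prod_{b\in U(Z)}\lambda_b}{\nu(Z)}\Bigg\}.$$

For any $\theta>0$, it follows that

$$I-\mathbb E\{|U(Z)|\}\ln\frac k\theta\;\overset{(a)}{\le}\;\ln\sum_z\prod_{b\in U(z)}\frac{\theta\lambda_b}{k}\;\overset{(b)}{\le}\;\ln\sum_U\prod_{b\in U}\theta\lambda_b\;\overset{(c)}{\le}\;\theta\sum_b\lambda_b,$$

where $(a)$ is Jensen's inequality, $(b)$ uses the count of keys in Proposition 3.3, and $(c)$ holds because the sum over all sets of bookings $U$ is $\prod_b(1+\theta\lambda_b)$.

By (1), we have $\sum_b\lambda_b\le\alpha\,\mathsf{OPT}/f_{\min}$. By Proposition 3.3, we also have

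$$\mathbb E\{|U(Z)|\}\le r\rho\,\mathbb E\{|B|\}\le r\rho\,\mathsf{OPT}/f_{\min}.\tag{4}$$

Choosing $\theta=\rho/\alpha$ yields $I\le\rho\,(1+rs+r\ln(\alpha k))\,\mathsf{OPT}/f_{\min}$. The result follows because (2) gives $1+rs\le r(s+1)\le r\ln k$. ■

In the next proposition, we convert this bound into a bound on revenue.

**Proposition 5.3 (Revenue Loss)** *The total expected revenue $\mathsf{Rev}$ of the shortlist policy satisfies*

$$1-\mathsf{Rev}/\mathsf{OPT}\;\le\;\Phi r\rho+2\sqrt{\Phi r\rho\,\ln(\alpha k)}.$$

*Proof:* We have $\mathsf{OPT}=\mathbb E\{\sum_{t=1}^T\sum_{j\in\mathcal J}f_jQ_{jt}\}$. By Lemma 5.1, we have $\mathsf{Rev}=\mathbb E\{\sum_{t\in\mathcal T(Z)}\sum_{j\in\mathcal J}f_j\min\{P_{jt},Q_{jt}\}\}$. Subtracting gives

$$\mathsf{OPT}-\mathsf{Rev}\le f_{\max}\,\mathbb E\{|U(Z)|\}+\mathbb E\Bigg\{\sum_{t\in\mathcal T(Z)}\sum_{j\in\mathcal J}f_j\,[Q_{jt}-P_{jt}]^+\Bigg\}.\tag{5}$$

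By (4), the first term is at most $\Phi r\rho\,\mathsf{OPT}$.

For the second term, note that the inner sum in the definition of $I$ does not change when we replace each term $Q\ln(Q/P)$ with $Q\ln(Q/P)-Q+P$. The new terms are non-negative. If $Q>P$, then setting $x=1-P/Q$, the new term is $Q\,(-\ln(1-x)-x)\ge Qx^2/2=(Q-P)^2/(2Q)$. Summing only over $t\in\mathcal T(Z)$ and $j\in\mathcal J$ with $Q_{jt}>P_{jt}$, the Cauchy–Schwarz inequality bounds the second term in (5) by

$$\sqrt{\mathbb E\Big\{\sum_{t,j}f_j^2\,Q_{jt}\Big\}}\;\sqrt{\mathbb E\Big\{\sum_{t,j}\frac{(Q_{jt}-P_{jt})^2}{Q_{jt}}\Big\}}\;\le\;\sqrt{f_{\max}\,\mathsf{OPT}}\;\sqrt{2I}.$$

By Lemma 5.2, the right side is at most $2\sqrt{\Phi r\rho\ln(\alpha k)}\;\mathsf{OPT}$. ■

**Proof of Theorem 4.2:** If $k<4e^{3L}$, then $k^{1/L}<81$. The loss allowed by the theorem then exceeds $14\sqrt{\ln2}/9>1$, so selling nothing suffices. Otherwise, let $s$ be the largest integer that satisfies (2). Proposition 5.3 gives

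$$1-\mathsf{Rev}/\mathsf{OPT}\le3\sqrt{\Phi r\rho\ln(\alpha k)}=3(s+1)\sqrt{\Phi\,e^{-s}\ln(\alpha k)}$$

when $\Phi r\rho\le1$, and this inequality is trivial when $\Phi r\rho>1$.

By the maximality of $s$, we have $(s+2)^2e^{(s+3)L}>k$, so $e^{-s}<e^3(s+2)^2k^{-1/L}$. By (2), we have $s+2\le(\ln k)/L$. Since $3e^{3/2}<14$, the shortlist policy attains the stated revenue. Some key $z$ in the support of $Z$ yields at least the average revenue. By Lemma 5.1, always using this key gives a $k$-shortlist policy with the fixed calendar $\mathcal C_z$. ■

## 6. Tightness of the Performance Guarantee

In the next theorem, we show that the exponents of both $k$ and $\Phi$ in our guarantee are correct when $L\ge2$.

**Theorem 6.1 (Tightness)** *For each $L\ge2$, there is a constant $C_L$ with the following property. For every integer $k\ge2$ and every $1\le\Phi\le k^{1/L}$, there is an instance without substitution that has routes of size at most $L$, fare ratio $\Phi$ and demand ratio $\alpha\le2$, such that*

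$$1-\frac{\mathsf{OPT}_k}{\mathsf{OPT}}\;\ge\;e^{-C_L\sqrt{\ln k}}\;\sqrt{\frac{\Phi}{k^{1/L}}}.$$

In our instance, small fluctuations in late demand produce a random signal with $m^L$ possible values. Many early customers can be served only on a route that matches the signal, so shortlists with far fewer than $m^L$ routes usually miss it. The provider can override the signal, but only by giving up about $\sqrt{m\Phi}$ out of a total revenue of about $m$. The auxiliary symbols below are local to this section, and the constants in $O(\cdot)$ depend only on $L$.

**Parameters:**

For an integer $d\ge1$, set $q=2^d$, $G=\{0,\dots,q-1\}^d$, $m=|G|=2^{d^2}$ and $\pi=(dq^2)^{-2L}$. Choose the smallest $d$ with $k\le\pi m^L/2$. Since $\pi=2^{-O(d)}$, the minimality of $d$ gives

$$d=O(\sqrt{\ln k}),\qquad\Phi\le k^{1/L}\le m\le2^{O(d)}\,k^{1/L}.\tag{6}$$

A *signal* is a tuple $a=(a^1,\dots,a^L)\in G^L$. We identify it with the $N=Ld^2$ bits $\xi_1,\dots,\xi_N$ obtained by writing its coordinates in binary, one after another.

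For $x\in G$, the vector $(\|a^\ell\|^2,\langle x,a^\ell\rangle)_{\ell=1,\dots,L}$ takes at most $1/\pi$ values. Thus, when $x$ and $a$ are independent and uniform, some value $(R_\ell,K_\ell)_{\ell=1,\dots,L}$ has probability at least $\pi$. We say that $x$ is *active* under $a$ if the vector takes this value.

Set $M=(1+L2^d)\,m$, $h=\lceil\sqrt{m/\Phi}\,\rceil$ and $n=8N^2h^2$. Let $H$ be the smallest integer with $h2^H\ge M$, and set $\Gamma=2^H/\Phi$. Since $\sqrt{m/\Phi}\le h\le2\sqrt{m/\Phi}$ and $M\ge5m$, we have

$$2\le\Gamma\le2M/\sqrt{m\Phi}.\tag{7}$$

**Construction of the Instance:**

There are main, relay, tree and pool customers. Each customer of the first three kinds has her own time period and her own product, which she requests with probability one. They all arrive before the pool customers. Every resource has capacity one unless we say otherwise.

*Main customers.* There are $M$ resources that we call *slots*. We have a slot $o_x$ for each $x\in G$, and a slot $(\ell,u)$ for each $\ell=1,\dots,L$ and $u\in\{0,\dots,2q-1\}^d$. Each $x\in G$ has a main customer with fare one. Her routes are $\{o_x\}$ and

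$$p(x,v)=\{(\ell,x+v^\ell):\ell=1,\dots,L\}\quad\text{for each }v\in G^L\text{ with }\|v^\ell\|^2=R_\ell\text{ for all }\ell.$$

Under signal $a$, we call $o_x$ *closed* if $x$ is active, and we call $(\ell,u)$ closed if $\langle u,a^\ell\rangle\ne K_\ell+R_\ell$. If $x$ is active, then $p(x,v)$ avoids the closed slots exactly when $\langle v^\ell,a^\ell\rangle=R_\ell$ for all $\ell$. Both vectors have squared norm $R_\ell$, so this condition means $v=a$. Thus, $p(x,a)$ is the only route of an active customer that avoids the closed slots.

*Relay customers.* For each slot $o$, an automaton can decide whether $o$ is closed by reading $\xi_1,\dots,\xi_N$ in order. It stores the bits of the current coordinate and at most $2L$ partial sums, each a non-negative integer below $2dq^2$. Thus, it has at most $W=q(2dq^2)^{2L}=2^{O(d)}$ states before each bit, and a single state before the first bit.

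We create a *permit* resource $\gamma_{oi\beta}$ for each $i=1,\dots,N$ and $\beta\in\{0,1\}$. For each state $\omega$ before bit $i$, there is a relay customer with fare one. If $i\ge2$, then she has a resource $y_{oi\omega}$ and can *stay* on the route $\{y_{oi\omega}\}$. For each $\beta$, she can also *move* to a route that contains $\gamma_{oi\beta}$. Letting $\omega'$ be the state reached from $\omega$ by reading $\beta$, this route also contains $y_{o,i+1,\omega'}$ if $i<N$. If $i=N$, then it also contains the slot $o$ exactly when $\omega'$ declares $o$ closed.

*Tree customers.* For each pair $(i,\beta)$, there is a *pool* resource with capacity $n+h$, along with $h$ complete binary trees of height $H$. The pool is the resource of all $h$ roots. Every other node has its own resource. Among the $h2^H$ leaves, $M$ have the permits $\gamma_{oi\beta}$ as their resources, one for each slot $o$.

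Each non-leaf node has a tree customer, whose fare is the smaller of $\Phi$ and the number of leaves below the node. She can stay on the resource of her node, or move to the route that consists of the resources of its two children.

*Pool customers.* For each $i=1,\dots,N$, there are $2n+1$ customers with fare $\Phi$. Each one requests a unit of pool $(i,0)$ or a unit of pool $(i,1)$, with equal probability. We let $(i,\xi_i)$ be the pool that gets fewer requests, which defines a random signal $a$.

All routes have at most $\max\{2,L\}=L$ resources, and the fare ratio is $\Phi$. Define the random variable

$$R^*=(\text{sum of the fares of main, relay and tree customers})+\Phi\sum_{i,\beta}\min\{\text{number of requests for pool }(i,\beta),\;n+h\}.$$

**Lemma 6.2 (Optimal Revenue)** *We have $\mathsf{OPT}=\mathbb E\{R^*\}\le2^{O(d)}\,m$ and $\alpha\le2$.*

*Proof:* No policy earns more than $R^*$ on any sample path. Consider accepting all requests, except those beyond the first $n+h$ for each pool. This policy earns $R^*$, so we only need to give a feasible assignment.

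In the trees of $(i,\xi_i)$, all customers stay. This pool has at most $n$ requests, so it has room for the $h$ roots. In the trees of $(i,1-\xi_i)$, all customers move, leaving that pool to the pool customers. The permits $\gamma_{oi\xi_i}$ remain free.

For each slot, the relay customers along the run of its automaton on $a$ move by using these permits, and the other relay customers stay. The relay customers then occupy exactly the closed slots. Each inactive main customer $x$ takes $\{o_x\}$, and each active one takes $p(x,a)$. These routes are disjoint and avoid the closed slots, so the assignment is feasible.

Each level of a tree has total fare at most $2^H$, and $h2^H\le2M$. Also, $\Phi(2n+1)\le68N^2m$. Adding over the four kinds of customers gives

$$R^*\le m+MNW+4NHM+68N^3m\le2^{O(d)}\,m.$$

Lastly, the policy serves all customers of the first three kinds and more than half of the pool customers, so $\alpha\le2$. ■

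Fix a $k$-shortlist policy, and let $\Delta\ge0$ be $R^*$ minus its realized revenue. Let $F$ be the number of active main customers $x$ whose shortlists omit $p(x,a)$, where a customer without a sale has an empty shortlist. Let $\mathcal E$ be the event that pool $(i,1-\xi_i)$ gets at least $n+h$ requests for every $i$.

**Lemma 6.3 (Cost of Missing Routes)** *On the event $\mathcal E$, we have $F\le\Gamma\Delta$.*

*Proof:* Consider the final assignment. Call a slot $o$ *faulty* if at least one of the following holds.

1. A relay customer of $o$ is not served.
2. For some $i$, a tree customer above the permit $\gamma_{o,i,1-\xi_i}$ is not served.
3. For some $i$, the customer at the root above this permit stays in the pool.

Suppose that $o$ is not faulty. For each $i$, the customer at the root above $\gamma_{o,i,1-\xi_i}$ moves. This forces each customer on the path to the permit to move, so a tree customer occupies the permit. The first relay customer of $o$ cannot stay, so she must move with $\beta=\xi_1$. By induction, the relay customers along the run on $a$ all move with $\beta=\xi_i$. Thus, if $o$ is closed, then a relay customer occupies it.

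Each customer counted by $F$ is either not served or occupies a closed slot, which must then be faulty. Hence, $F$ is at most the number of unserved main customers plus the number of faulty slots. We charge these two quantities to $\Delta$.

An unserved main or relay customer contributes at most one, and adds one to $\Delta$. An unserved tree customer with $2^j$ leaves below her makes at most $2^j\le\Gamma\min\{\Phi,2^j\}$ slots faulty, and adds $\min\{\Phi,2^j\}$ to $\Delta$. A root customer who stays in pool $(i,1-\xi_i)$ makes at most $2^H=\Gamma\Phi$ slots faulty. On the event $\mathcal E$, the quantity $R^*$ counts $n+h$ sales from this pool, so each such customer adds $\Phi$ to $\Delta$. These contributions to $\Delta$ are separate, and the result follows. ■

**Proof of Theorem 6.1:** Pool $(i,1-\xi_i)$ gets fewer than $n+h$ requests only if the number of requests for pool $(i,0)$ takes one of fewer than $2h$ values. Each value has probability at most $1/\sqrt{2n}=1/(4Nh)$, so a union bound gives $\mathbb P\{\mathcal E\}\ge1/2$.

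By symmetry between the two pools of each bit, the signal $a$ is uniform on $G^L$ conditional on $\mathcal E$. The shortlists of the main customers are issued before any pool customer arrives, so they are independent of $a$ and $\mathcal E$. A given shortlist contains $p(x,a)$ for at most $k$ of the $m^L$ signals. Therefore, $\mathbb E\{F\,|\,\mathcal E\}\ge\pi m-mk/m^L\ge\pi m/2$, and we get

$$\mathbb E\{\Delta\}\;\overset{(a)}{\ge}\;\frac{\pi m}{4\Gamma}\;\overset{(b)}{\ge}\;\frac{\pi\sqrt{m\Phi}}{8\,(1+L2^d)}\;\ge\;2^{-O(d)}\sqrt{m\Phi},$$

where $(a)$ uses Lemma 6.3 and $(b)$ uses (7). By Lemma 6.2, the relative loss of the policy is at least $2^{-O(d)}\sqrt{\Phi/m}$. The result follows from (6). ■

The proof never uses the timing of the decisions to accept or reject. Thus, the bound holds even if the provider issues shortlists on arrival but decides whom to serve after seeing all requests. Also, taking $\Phi=k^{1/L}$ shows that, for $L\ge2$, no shortlist size polynomial in $1/\epsilon$ limits the loss to $\epsilon$ uniformly over all fares.

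Combining Theorem 4.2 with the case $\Phi=1$ of Theorem 6.1 answers the question in the introduction.

**Corollary 6.4 (Size of the Shortlists)** *Fix $L\ge2$, $\bar\Phi\ge1$ and $\bar\alpha\ge2$. Let $k(\epsilon)$ be the smallest $k$ such that $\mathsf{OPT}_k\ge(1-\epsilon)\,\mathsf{OPT}$ on all instances with routes of size at most $L$, $\Phi\le\bar\Phi$ and $\alpha\le\bar\alpha$. Then $k(\epsilon)=\epsilon^{-2L+o(1)}$ as $\epsilon\to0$.*

## 7. Conclusions

When the route size, fare ratio and demand ratio are bounded, a provider can narrow each purchase to a bounded number of routes, keep every promise and retain nearly all of the revenue from delayed assignment. For $L\ge2$, we determined the worst-case number of routes up to a subpolynomial factor.

Three questions remain open. Our calendars are built from an optimal policy and from exponentially large families of assignments, and it would be useful to compute good ones efficiently on structured networks. We do not know whether the factor $\ln\alpha$ can be removed. Lastly, our lower bound needs routes with two resources, so it does not settle the role of the fare ratio when $L=1$.
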